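# Hard Thresholding Attains the Worst-Case Limit of Query-Efficient Nonlinear Compressive Sensing under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

Algorithms for nonlinear compressive sensing need a good initial point. We determine how good it must be, and what accuracy can then be reached, when the Jacobian satisfies a restricted isometry condition with arbitrary constants and has a prescribed modulus of continuity. Except in boundary cases, the least worst-case error attainable with polynomially many evaluations of the measurement map and its derivatives is given exactly by an extremal problem for curves. Approximately normalized iterative hard thresholding (ANIHT) comes arbitrarily close to this error in a dimension-free number of iterations. This requires a small stepsize cap, and the sparsity level and the order of the assumptions must be enlarged by a constant factor. Any fixed improvement requires $\exp(\Omega(s\log(en/s)))$ evaluations, for every randomized algorithm. For Lipschitz Jacobians we obtain the limit in closed form on an explicit range of constants. We also show that the noiseless recovery radius grows exponentially as the map approaches an isometry on sparse vectors.

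## 1. Introduction

Compressive sensing (CS) recovers a sparse vector from few linear measurements. Under the restricted isometry property (RIP), this can be done efficiently and with no initial guess [1, 2]. In nonlinear compressive sensing (NCS), the data are

$$b=\Phi(x^*)+\eta,\qquad \|x^*\|_0\le s,\qquad \|\eta\|\le\varepsilon, \tag{1}$$

where $\Phi:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_0$ counts nonzero entries. With $r(x)=\Phi(x)-b$, the associated problem is

$$\min\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad \|x\|_0\le s. \tag{2}$$

Iterative hard thresholding (IHT) and its normalized version were developed for CS by Blumensath and Davies [3, 4]. Beck and Eldar [5] studied stationarity for (2). Zhu [6] introduced ANIHT and proved that its accumulation points are stationary, assuming an upper restricted isometry bound $U$ and a restricted Lipschitz constant $\mathcal J$ for the Jacobian. That result does not say when the algorithm finds $x^*$.

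Several sufficient conditions for recovery are known. Blumensath [7, Corollary 2] adds a lower restricted isometry bound $\ell$ and requires a small linearization error. If that error is estimated by Taylor's formula at distance $R$, his condition becomes $U^2+\mathcal J^2R^2<\frac32\ell^2$. Ehler, Fornasier, and Sigl [8] impose an RIP on the differences $\Phi(x)-\Phi(y)$ and recover signals with rapidly decaying entries. Under restricted convexity, enlarging the sparsity level compensates for poor conditioning [9–11], and there is complexity-theoretic evidence that some enlargement is necessary [12]. Recent general frameworks for nonlinear observations appear in [13, 14]. On the negative side, Su, Zhang, and Zhao [15] prove an exponential query bound for deterministic algorithms seeking stationary points of functions with uniformly nondegenerate Hessians.

To our knowledge, these works do not locate the point at which efficient recovery stops being possible. In particular, they leave open whether Levenberg–Marquardt or cubic regularization methods, proposed in [6] as a next step, can recover from initial points that are too far away for hard thresholding.

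We answer both questions in the worst case over the class defined by Assumptions 2 and 3 below. The answer is governed by one function $h$. Its value $h(t)$ is the least distance that a curve obeying the same assumptions can advance in time $t$ along its initial direction. If $\|x^0-x^*\|\le R$, the optimal error is

$$E(R,\varepsilon)=\max\{t\in[0,R]:h(t)\le\varepsilon\}. \tag{3}$$

ANIHT with a small stepsize cap and sparsity level $O(s)$ attains this error up to any fixed tolerance, unless $x^0$ already does. Outside boundary cases, no algorithm with polynomially many queries does better (Theorem 14). The hard instances have $m=O(s\log(en/s))$ measurements, and the lower bound allows randomization, dense query points, and derivatives of every order.

For a Lipschitz Jacobian, measure distances in units of $\ell/\mathcal J$ and noise in units of $\ell^2/\mathcal J$. Suppose that $U\ge\sqrt3\,\ell$ and that only the Jacobian is constrained. Theorem 16 then gives

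$$E(R,\varepsilon)=\begin{cases}\arcsin\varepsilon,&\text{if }\varepsilon<1\text{ and }\arcsin\varepsilon<R<\frac\pi2+\sqrt{2(1-\varepsilon)},\\ R,&\text{otherwise.}\end{cases} \tag{4}$$

Thus there is a jump. Inside the stated region, hard thresholding reduces the error to $\arcsin\varepsilon$, up to the tolerance. Beyond it, no efficient method can guarantee any fixed improvement on the initial guess.

If $\Phi$ itself has distortion $\sqrt{1+\nu^2}$ on sparse vectors, with $0<\nu\le1$, the noiseless radius is of order $\nu\exp(\pi\zeta/(2\nu))$, where $\zeta\tanh\zeta=1$ (Theorem 18). For small $\nu$, this is exponentially larger than the radius obtained by linearization.

Some of our tools are classical. Monotonicity of the distance to the solution comes from the analysis of the Landweber iteration [16], and the near nonexpansiveness of relaxed thresholding from [9, 10]. Chavent [17] studies nonlinear least squares through the curvature and deflection of images of segments. Hiding a random direction from an oracle is a standard technique [18]. The link between small distortion, mean oscillation, and logarithmic spirals goes back to John [19]; see also [20]. Our main step is to embed any unfavorable curve in an admissible measurement map that looks linear to the algorithm, with no loss in the constants.

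Section 2 describes the algorithm and proves the recovery guarantee. Section 3 proves the matching lower bound. Section 4 evaluates the limit for Lipschitz Jacobians, and Section 5 concludes.

## 2. Algorithm

Let $P_q$ keep $q$ entries of largest magnitude and set the others to zero. Ties are broken arbitrarily, and $P_q$ is the identity if $q\ge n$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The following is the algorithm of [6], run at a sparsity level $q\ge s$.

*Step 1.* Choose an $s$-sparse $x^0$ and parameters $\alpha_0>0$, $\sigma>0$, $0<\beta<1$. Set $k=0$.

*Step 2.* Put $\Gamma=\operatorname{supp}(x^k)$, $g=J(x^k)^\top r(x^k)$, $x^k(\alpha)=P_q(x^k-\alpha g)$, and

$$\alpha_k^0=\min\left\{\alpha_0,\ \frac{\|g_\Gamma\|^2}{\|J(x^k)g_\Gamma\|^2}\right\}. \tag{5}$$

The quotient is read as $+\infty$ if its denominator vanishes.

*Step 3.* If $x^k(\alpha_k^0)$ has support $\Gamma$, put $\alpha_k=\alpha_k^0$. Otherwise, let $\alpha_k$ be the first of $\beta\alpha_k^0,\beta^2\alpha_k^0,\dots$ that satisfies

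$$\|r(x^k(\alpha))\|^2\le\|r(x^k)\|^2-\sigma\|x^k(\alpha)-x^k\|^2. \tag{6}$$

*Step 4.* Set $x^{k+1}=x^k(\alpha_k)$, increase $k$, and return to Step 2.

*Remark 1.* Step 3 terminates. For small $\alpha$ we have $x^k(\alpha)=x^k-\alpha g_\Lambda$, where $\Lambda\supseteq\Gamma$ ranges over finitely many sets. If $g_\Lambda=0$, then (6) is trivial. Otherwise its left side equals $\|r(x^k)\|^2-2\alpha\|g_\Lambda\|^2+o(\alpha)$.

Throughout, fix constants $0<\ell<U$ and $0\le\mu\le\ell$. Fix also a continuous, concave, nondecreasing, unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The following assumptions hold *at order $p$* if they hold whenever $|\operatorname{supp}(x)\cup\operatorname{supp}(y)|\le p$.

*Assumption 2 (restricted isometry).*

$$\ell\|x-y\|\le\|J(x)(x-y)\|\le U\|x-y\|,\qquad \|\Phi(x)-\Phi(y)\|\ge\mu\|x-y\|.$$

*Assumption 3 (smoothness).* $\ \|J(x)-J(y)\|\le\omega(\|x-y\|)$.

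The upper bound $U$ and the choice $\omega(t)=\mathcal Jt$ are the assumptions of [6]. Integration along the segment gives $\|\Phi(x)-\Phi(y)\|\le U\|x-y\|$. When $\mu=0$, only the Jacobian is constrained. When $\mu=\ell$, the map $\Phi$ itself satisfies the RIP with constants $\ell$ and $U$.

**Definition 4.** An *$(R,\varepsilon)$-instance of order $p$* consists of a map $\Phi$ satisfying both assumptions at order $p$, data as in (1), and an $s$-sparse $x^0$ with $\|x^0-x^*\|\le R$.

An *admissible curve* is a $C^1$ map $\gamma:\mathbb R\to\mathbb R^d$, for any $d$, such that for all $z,z'$,

$$\ell\le\|\gamma'(z)\|\le U,\qquad \|\gamma(z)-\gamma(z')\|\ge\mu|z-z'|,\qquad \|\gamma'(z)-\gamma'(z')\|\le\omega(|z-z'|). \tag{7}$$

For $t\ge0$, put

$$H_t(\gamma)=\left\langle\frac{\gamma'(0)}{\|\gamma'(0)\|},\ \gamma(t)-\gamma(0)\right\rangle,\qquad h(t)=\inf_{\gamma\text{ admissible}}H_t(\gamma). \tag{8}$$

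Define $E(R,\varepsilon)$ by (3), and let

$$E^-(R,\varepsilon)=\sup\big(\{0\}\cup\{t\in[0,R]:h(t)<\varepsilon\}\big).$$

**Lemma 5.** *The function $h$ is $U$-Lipschitz, $h(0)=0$, and $h(t)/t$ is nonincreasing. For each $R$, we have $E^-(R,\varepsilon)=E(R,\varepsilon)$ for all but countably many $\varepsilon$.*

*Proof.* Each function $t\mapsto H_t(\gamma)$ is $U$-Lipschitz and vanishes at $0$, so the same is true of their infimum. If $\gamma$ is admissible and $a\ge1$, then $z\mapsto a\gamma(z/a)$ is admissible. Hence $h(at)\le ah(t)$.

For $\varepsilon<\varepsilon'$ we have $E^-(R,\varepsilon)\le E(R,\varepsilon)\le E^-(R,\varepsilon')$. The open intervals $(E^-,E)$ belonging to different $\varepsilon$ are therefore disjoint, and only countably many are nonempty. $\square$

**Lemma 6.** *Consider an instance of order $2q+s$, where $q\ge s$. Let $x$ be $q$-sparse and $\alpha>0$. Put $t=\|x-x^*\|$, $g=\nabla f(x)$, $x^+=P_q(x-\alpha g)$, and $\Delta=x^+-x$.*

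*(i) If $h(t)\ge\varepsilon$, then $\langle g,x-x^*\rangle\ge\ell t\,(h(t)-\varepsilon)$.*

*(ii) There is a set $T$ containing the supports of $x$, $x^+$, and $x^*$ such that*

$$\|g_T\|\le U\|r(x)\|\le U(Ut+\varepsilon),\qquad \|x^+-x^*\|\le\big(1+\sqrt{s/q}\big)\|x-x^*-\alpha g_T\|.$$

*(iii) We have $\|\Delta\|\le2\alpha\|g_T\|$ and*

$$\|r(x^+)\|^2\le\|r(x)\|^2-(\alpha^{-1}-U^2)\|\Delta\|^2+2\|r(x)\|\,\omega(\|\Delta\|)\|\Delta\|.$$

*Proof.* (i) We may assume $t>0$. The curve $\gamma(z)=\Phi(x+z(x^*-x)/t)$ is admissible, since the whole line is supported on at most $q+s$ coordinates. Therefore

$$\langle g,x-x^*\rangle=t\,\langle\gamma'(0),\gamma(t)-\gamma(0)+\eta\rangle\ge t\,\|\gamma'(0)\|\,(h(t)-\varepsilon),$$

and $\|\gamma'(0)\|\ge\ell$.

(ii) Let $w=x-\alpha g$, let $\Lambda$ be the set of indices kept by $P_q$, and let $\Gamma^*=\operatorname{supp}(x^*)$. Put $T=\Lambda\cup\Gamma^*\cup\operatorname{supp}(x)$, so that $|T|\le2q+s$. By Assumption 2,

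$$\|g_T\|^2=\langle r(x),J(x)g_T\rangle\le U\|r(x)\|\,\|g_T\|,$$

and $\|r(x)\|\le Ut+\varepsilon$. Next,

$$x^+-x^*=(w-x^*)_{\Lambda\cup\Gamma^*}-w_{\Gamma^*\setminus\Lambda}.$$

If $\Gamma^*\setminus\Lambda$ is nonempty and $j=|\Lambda\cap\Gamma^*|$, then

$$\frac{|\Gamma^*\setminus\Lambda|}{|\Lambda\setminus\Gamma^*|}\le\frac{s-j}{q-j}\le\frac sq.$$

No discarded entry of $w$ exceeds a kept entry in magnitude. Hence

$$\|w_{\Gamma^*\setminus\Lambda}\|\le\sqrt{s/q}\,\|w_{\Lambda\setminus\Gamma^*}\|\le\sqrt{s/q}\,\|(w-x^*)_T\|.$$

The claim follows because $(w-x^*)_T=x-x^*-\alpha g_T$.

(iii) Since $x$ is $q$-sparse, $\|x^+-w\|\le\|x-w\|$. This says that $\|\Delta\|^2\le-2\alpha\langle g,\Delta\rangle$, which gives the first bound. For the second, expand $\|r(x)+\Phi(x^+)-\Phi(x)\|^2$ and use the same inequality together with

$$\|\Phi(x^+)-\Phi(x)\|\le U\|\Delta\|,\qquad\|\Phi(x^+)-\Phi(x)-J(x)\Delta\|\le\omega(\|\Delta\|)\|\Delta\|.\qquad\square$$

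### 2.1. Convergence

If $h(R)\le\varepsilon$, then $E(R,\varepsilon)=R$, and $x^0$ already has this accuracy. We now treat the other case.

**Theorem 7.** *Let $R>0$ and $\varepsilon\ge0$ satisfy $h(R)>\varepsilon$. Fix $\delta>0$, $\sigma>0$, and $\beta\in(0,1)$. There is $\bar\alpha>0$ such that for every $\alpha_0\in(0,\bar\alpha]$ there is $\kappa\in(0,1)$ with the following property. For every $q\ge s/\kappa^2$ and every $(R,\varepsilon)$-instance of order $2q+s$, ANIHT satisfies*

$$\|x^k-x^*\|\le\max\{(1-\kappa)^kR,\ E(R,\varepsilon)+\delta\}\qquad(k\ge0). \tag{9}$$

*If $\varepsilon=0$, then $\|x^k-x^*\|\le(1-\kappa)^kR$. The numbers $\bar\alpha$ and $\kappa$ do not depend on $n,m,s,q$, or the instance. The same bounds hold if every step uses the constant stepsize $\alpha_0$.*

*Proof.* Write $E=E(R,\varepsilon)$. Since $E<R$, we may decrease $\delta$ so that $E+\delta\le R$. If $\varepsilon>0$, put

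$$\rho=E+\frac\delta2,\qquad\lambda=\min_{\rho\le t\le R}\frac{h(t)-\varepsilon}{t},\qquad B=U\Big(U+\frac\varepsilon\rho\Big).$$

If $\varepsilon=0$, put $\rho=0$, $\lambda=h(R)/R$, and $B=U^2$. In both cases Lemma 5 gives $0<\lambda\le U$, and

$$h(t)-\varepsilon\ge\lambda t\quad(\rho\le t\le R),\qquad U(Ut+\varepsilon)\le B\max\{t,\rho\}\quad(t\ge0).$$

Choose $\bar\alpha$ so small that

$$\bar\alpha\le\frac{\ell\lambda}{B^2},\qquad\bar\alpha\le\frac1{2(U^2+\sigma)},\qquad\omega(2\bar\alpha BR)\le\frac{U\ell\lambda}{16B},\qquad\Big(1+\frac{\bar\alpha\ell\lambda}4\Big)(1+\bar\alpha B)\rho\le E+\delta. \tag{10}$$

Set $\kappa=\beta\alpha_0\ell\lambda/4$. The quotient in (5) is at least $U^{-2}$, so $\alpha_k^0=\alpha_0$. Suppose that $t=\|x^k-x^*\|\le R$. We distinguish two cases.

*Case 1 ($t\ge\rho$).* If $t=0$, then $\varepsilon=0$ and the iterate stays at $x^*$. Let $t>0$. For $\alpha\in[\beta\alpha_0,\alpha_0]$, Lemma 6 gives

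$$\|x^k-x^*-\alpha g_T\|^2\le(1-2\alpha\ell\lambda+\alpha^2B^2)t^2\le(1-4\kappa)t^2.$$

Since $\sqrt{s/q}\le\kappa$, it follows that

$$\|x^k(\alpha)-x^*\|\le(1+\kappa)(1-2\kappa)t\le(1-\kappa)t. \tag{11}$$

It remains to check that the line search accepts $\alpha=\beta\alpha_0$. For this stepsize, (11) and Lemma 6(iii) give $\kappa t\le\|\Delta\|\le2\bar\alpha BR$. Also $\|r(x^k)\|\le Bt/U$. Thus

$$\frac{2\|r(x^k)\|\,\omega(\|\Delta\|)}{\|\Delta\|}\le\frac{8B\,\omega(2\bar\alpha BR)}{U\ell\lambda\,\alpha}\le\frac1{2\alpha}.$$

Because $1/(2\alpha)\ge U^2+\sigma$, Lemma 6(iii) implies (6). Hence $\alpha_k\in\{\alpha_0,\beta\alpha_0\}$, and (11) applies to $x^{k+1}$.

*Case 2 ($t<\rho$).* For every $\alpha\le\alpha_0$, Lemma 6(ii) and (10) give

$$\|x^k(\alpha)-x^*\|\le(1+\kappa)(1+\alpha_0B)\rho\le E+\delta.$$

In both cases the next iterate is within distance $R$ of $x^*$, and induction proves (9). When $\varepsilon=0$, Case 2 never occurs. Both cases also cover the constant stepsize $\alpha_0$. $\square$

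*Remark 8.* As in the convergence theorem of [6], the cap $\alpha_0$ is here the active term in (5). When $\varepsilon=0$, the theorem also yields the true support in finite time, even if $\|x^*\|_0<s$. Indeed, $\{i:|x_i^k|>(1-\kappa)^kR\}=\operatorname{supp}(x^*)$ once $2(1-\kappa)^kR$ is smaller than every nonzero $|x_i^*|$.

## 3. Lower Bound

**Definition 9.** An *algorithm* is given $b$, $x^0$, and all parameters of the problem. It accesses $\Phi$ through adaptive *queries*. A query at any $x\in\mathbb R^n$ returns $\Phi(x)$ and all derivatives of $\Phi$ that exist at $x$. The algorithm may use randomness and unlimited computation, and may output any $\hat x\in\mathbb R^n$.

This model includes Gauss–Newton, Levenberg–Marquardt, cubic regularization, and continuation methods, with arbitrary restarts.

We first prepare an unfavorable curve. Call a curve *strictly admissible* if it satisfies (7) with $\ell,U,\mu,\omega$ replaced by $\ell',U',\mu',\theta\omega$, for some $\ell'>\ell$, $U'<U$, $\mu'>\mu$, and $\theta<1$.

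**Lemma 10.** *Let $t>0$ and $\varepsilon\ge0$ satisfy $h(t)<\varepsilon$. There are $c,\tau>0$ and a strictly admissible $C^\infty$ curve $\gamma=(\gamma_1,\dots,\gamma_d)$ such that $\gamma(z)=cze_1$ for $|z|\le\tau$, and either $\gamma_1(t)=0$ or $0<\gamma_1(t)<\varepsilon$.*

*Proof.* Start with an admissible $\gamma$ satisfying $\gamma(0)=0$ and $H_t(\gamma)<\varepsilon$. For $a\in[0,1]$, define

$$\gamma^{[a]}(z)=\Big(\sqrt{1-a}\;\gamma(z),\ \sqrt a\;\frac{\ell+U}2\,z\Big). \tag{12}$$

Its squared speeds and squared chord lengths are convex combinations of those of $\gamma$ and of a line with speed $(\ell+U)/2$. Its velocity has modulus of continuity $\sqrt{1-a}\,\omega$. Thus $\gamma^{[a]}$ is strictly admissible for $a>0$. Replace $\gamma$ by $\gamma^{[a]}$, with $a>0$ small enough that $H_t<\varepsilon$ still holds.

Next, replace the velocity $\gamma'(z)$ by $\gamma'(\operatorname{sign}(z)(|z|-2\tau)_+)$. Convolve it with a smooth probability density supported in $[-\tau,\tau]$, and integrate from $0$. The new velocity is smooth and equals $\gamma'(0)$ on $[-\tau,\tau]$. It obeys the same modulus of continuity and differs from the old velocity by at most $\omega(3\tau)$ everywhere. For small $\tau$, strict admissibility and $H_t<\varepsilon$ therefore persist.

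If now $H_t(\gamma)<0$, apply (12) once more. The number $H_t(\gamma^{[a]})$ is continuous in $a$ and positive at $a=1$, so it vanishes for some $a\in(0,1)$. This operation preserves smoothness and linearity on $[-\tau,\tau]$. Finally, rotate so that $\gamma'(0)=ce_1$ with $c>0$. Then $H_t(\gamma)=\gamma_1(t)$. $\square$

The next lemma places this curve along a hidden direction $u$. The difficulty is that a query of very large norm could detect $u$ from a very small correlation. We prevent this by straightening the curve slowly as $\|x\|$ grows, through a family in which every member is admissible.

**Lemma 11.** *Let $t>0$ and $\varepsilon\ge0$ satisfy $h(t)<\varepsilon$. There are $\tau_0\in(0,1]$ and $C_0$ with the following property. For all $1\le s\le p\le n$, there are $m\le C_0p\log(en/p)$, a linear map $\Phi_0:\mathbb R^n\to\mathbb R^m$, and $b\in\mathbb R^m$ such that every $s$-sparse unit vector $u$ has a $C^\infty$ map $\Phi_u:\mathbb R^n\to\mathbb R^m$ for which:*

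*(i) Assumptions 2 and 3 hold at order $p$;*

*(ii) $\|\Phi_u(tu)-b\|\le\varepsilon$;*

*(iii) $\Phi_u=\Phi_0$ near $0$ and near every $x$ with $|\langle u,x\rangle|<\tau_0\|x\|$.*

*Proof.* Take $\gamma,c,\tau$ from Lemma 10, with constants $\ell',U',\mu',\theta$. Linearity near $0$ gives $\max\{\ell',\mu'\}\le c\le U'$. Put $G(z)=\gamma(z)-cze_1$. Then $G=0$ on $[-\tau,\tau]$, $\|G'\|\le2U$, and $\|G(z)\|\le2U|z|$. Below, $C$ denotes constants depending only on $U$.

*A family of admissible maps.* For $\varphi\in[0,\pi/2]$, define $W_\varphi:\mathbb R^d\to\mathbb R^{2d}$ by

$$W_\varphi v=(\cos^2\!\varphi\;v,\ \sin\varphi\cos\varphi\;v).$$

This operator and its first two derivatives in $\varphi$ have norms at most $1$, $1$, and $2$, respectively. Moreover, $W_{\pi/2}=0$, and expansion gives

$$\|(w,0)+W_\varphi v\|^2=\sin^2\!\varphi\,\|w\|^2+\cos^2\!\varphi\,\|w+v\|^2\qquad(v,w\in\mathbb R^d). \tag{13}$$

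Let $\iota_u:\mathbb R\times\mathbb R^{2d-1}\to\mathbb R^n\times\mathbb R^{2d-1}$ be the isometry $\iota_u(a,w)=(au,w)$, and set

$$\Psi_\varphi(x)=(cx,0)+\iota_uW_\varphi G(\langle u,x\rangle).$$

Write $z=\langle u,x\rangle$ and $z'=\langle u,y\rangle$, and let $v_\perp$ be the component of $v$ orthogonal to $u$. By (13),

$$\|\Psi_\varphi(x)-\Psi_\varphi(y)\|^2=c^2\|(x-y)_\perp\|^2+c^2\sin^2\!\varphi\,|z-z'|^2+\cos^2\!\varphi\,\|\gamma(z)-\gamma(z')\|^2,$$

$$\|D\Psi_\varphi(x)v\|^2=c^2\|v_\perp\|^2+\big(c^2\sin^2\!\varphi+\cos^2\!\varphi\,\|\gamma'(z)\|^2\big)\langle u,v\rangle^2.$$

Also $\|D\Psi_\varphi(x)-D\Psi_\varphi(y)\|\le\theta\omega(\|x-y\|)$. So each $\Psi_\varphi$ satisfies both assumptions on all of $\mathbb R^n$, with constants $\ell',U',\mu',\theta\omega$.

*Varying the angle.* Fix a smooth $\chi:\mathbb R\to[0,\pi/2]$ that vanishes on $(-\infty,0]$ and equals $\pi/2$ on $[1,\infty)$. For $0<\xi<\min\{1,1/t\}$, put

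$$\varphi(x)=\chi\big(\xi\log(\xi\|x\|)\big),\qquad\varphi(0)=0,\qquad\Psi(x)=\Psi_{\varphi(x)}(x).$$

Then $\varphi=0$ for $\|x\|\le1/\xi$, and $\varphi=\pi/2$ for $\|x\|\ge L:=e^{1/\xi}/\xi$. Furthermore,

$$\|\nabla\varphi(x)\|\le C\xi/\|x\|,\qquad\|\nabla^2\varphi(x)\|\le C\xi/\|x\|^2.$$

The Jacobian of $\Psi$ is

$$D\Psi(x)=D\Psi_\varphi(x)\big|_{\varphi=\varphi(x)}+Z(x),\qquad Z(x)=\iota_uW'_{\varphi(x)}G(\langle u,x\rangle)\,\nabla\varphi(x)^\top.$$

Since $\|G(\langle u,x\rangle)\|\le2U\|x\|$, we have $\|Z\|\le C\xi$. Therefore

$$(\ell'-C\xi)\|v\|\le\|D\Psi(x)v\|\le(U'+C\xi)\|v\|. \tag{14}$$

The derivative of $Z$ vanishes for $\|x\|<1/\xi$. Elsewhere its norm is at most

$$2\|G\|\,\|\nabla\varphi\|^2+\|G'\|\,\|\nabla\varphi\|+\|G\|\,\|\nabla^2\varphi\|\le C\xi.$$

Thus $Z$ and $\varphi$ are both bounded by $C$ and $C\xi$-Lipschitz. Changing the angle by $a$ changes $D\Psi_\varphi(y)$ by at most $2U|a|$. Concavity and monotonicity of $\omega$ give $\min\{1,\xi a\}\le\omega(a)/\omega(1/\xi)$ for $a\ge0$. Hence

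$$\begin{aligned}\|D\Psi(x)-D\Psi(y)\|&\le\theta\omega(\|x-y\|)+C\min\{1,\xi\|x-y\|\}\\&\le\Big(\theta+\frac C{\omega(1/\xi)}\Big)\,\omega(\|x-y\|).\end{aligned} \tag{15}$$

For the chord bound, assume $\|x\|\le\|y\|$. Then

$$\|\Psi(x)-\Psi_{\varphi(y)}(x)\|\le2U\|x\|\,|\varphi(x)-\varphi(y)|\le C\xi\|x\|\log\frac{\|y\|}{\|x\|}\le C\xi\|x-y\|,$$

where the left side is zero if $x=0$. Consequently

$$\|\Psi(x)-\Psi(y)\|\ge(\mu'-C\xi)\|x-y\|. \tag{16}$$

*Compression.* By [2, Theorem 9.2], there is a matrix $A$ with $O(\xi^{-2}p\log(en/p))$ rows such that

$$(1-\xi)\|v\|\le\|Av\|\le(1+\xi)\|v\|\qquad\text{for all $2p$-sparse }v.$$

Put $\Phi_u=(A\oplus I)\Psi$ and $\Phi_0(x)=(cAx,0)$.

The $\mathbb R^n$-components of $\Psi(x)-\Psi(y)$ and $D\Psi(x)(x-y)$ lie in the span of $x-y$ and $u$. That of $(D\Psi(x)-D\Psi(y))v$ is a multiple of $u$ for every $v$. All are $2p$-sparse when $x-y$ is $p$-sparse. So (14)–(16) pass to $\Phi_u$ at order $p$ with factors $1\pm\xi$. Since $\omega(1/\xi)\to\infty$ as $\xi\to0$, a sufficiently small $\xi$, independent of $n,p,s,u$, gives (i).

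Because $\varphi(tu)=0$,

$$\Phi_u(tu)=\big(\gamma_1(t)Au,\ \gamma_2(t),\dots,\gamma_d(t),\ 0\big).$$

Let $b=(0,\gamma_2(t),\dots,\gamma_d(t),0)$, which does not depend on $u$. Then $\|\Phi_u(tu)-b\|\le(1+\xi)\gamma_1(t)$. By Lemma 10, this is at most $\varepsilon$ for small $\xi$, which gives (ii).

Finally, $\Phi_u=\Phi_0$ on the open set where $\|x\|>L$ or $|\langle u,x\rangle|<\tau$. This gives (iii) with $\tau_0=\min\{1,\tau/L\}$. $\square$

**Lemma 12.** *Let $u$ have a uniformly random support of size $s$ and independent, uniformly random entries $\pm s^{-1/2}$ on that support. For each $a\in(0,1]$ there is $c_a>0$, depending only on $a$, such that every unit vector $w$ satisfies*

$$\mathbb P\big(|\langle u,w\rangle|\ge a\big)\le2(en/s)^{-c_as}.$$

*Proof.* Hoeffding's inequality, conditional on the support, gives the bound $2e^{-a^2s/2}$. This suffices when $en/s\le(16e^2/a^4)^2$.

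Otherwise, let $I=\{i:|w_i|>a/(2\sqrt s)\}$, so that $|I|\le4s/a^2$. Indices outside $I$ contribute at most $a/2$ to $|\langle u,w\rangle|$. By the Cauchy–Schwarz inequality, the event therefore requires $|I\cap\operatorname{supp}(u)|\ge j:=\lceil a^2s/4\rceil$. This has probability at most

$$\binom{|I|}{j}\Big(\frac sn\Big)^j\le\Big(\frac{16es}{a^4n}\Big)^j\le(en/s)^{-a^2s/8}.\qquad\square$$

**Theorem 13.** *Let $t>0$ and $\varepsilon\ge0$ satisfy $h(t)<\varepsilon$, and let $0<\delta\le t$. There are $c_*,C_0>0$ with the following property. For all $1\le s\le p\le n$, there is a random $(t,\varepsilon)$-instance of order $p$, with $x^0=0$ and $m\le C_0p\log(en/p)$, on which every algorithm making at most $Q$ queries satisfies*

$$\mathbb P\big(\|\hat x-x^*\|\le t-\delta\big)\le2(Q+1)(en/s)^{-c_*s}. \tag{17}$$

*Proof.* Draw $u$ as in Lemma 12. Use $\Phi_u$ and $b$ from Lemma 11, with $x^*=tu$. Put $a=\min\{\tau_0,\sqrt{\delta/t}\}$.

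Fix the algorithm's random choices and answer its queries using $\Phi_0$. This produces at most $Q$ query points and an output $\hat x$, none of which depends on $u$. By Lemma 12, except with probability $2(Q+1)(en/s)^{-c_as}$, every nonzero point $x$ among them satisfies $|\langle u,x\rangle|<a\|x\|$.

On this event, Lemma 11(iii) and induction on the queries show that the run with $\Phi_u$ is identical. If $\hat x=0$, its error is $t$. Otherwise its error is at least the distance from $tu$ to the line spanned by $\hat x$. That distance exceeds $t\sqrt{1-\delta/t}\ge t-\delta$. Averaging over the random choices proves (17) with $c_*=c_a$. $\square$

We now combine the two bounds. Call an error $E_0\ge0$ *efficiently attainable* at $(R,\varepsilon)$ if, for some integer $K\ge1$, an algorithm with a number of queries polynomial in $n+m$ achieves $\|\hat x-x^*\|\le E_0$ with probability at least $1/2$ on every $(R,\varepsilon)$-instance of order $Ks$, for all $n,m,s$.

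**Theorem 14.** *Let $R>0$ and $\varepsilon\ge0$.*

*(i) Every $E_0>E(R,\varepsilon)$ is efficiently attainable, using a number of hard thresholding iterations independent of $n,m,s$.*

*(ii) No $E_0<E^-(R,\varepsilon)$ is efficiently attainable.*

*Thus $E(R,\varepsilon)$ is the infimum of the efficiently attainable errors whenever $E^-=E$. For each $R$, this holds for all but countably many $\varepsilon$.*

*Proof.* (i) If $h(R)\le\varepsilon$, return $x^0$. Otherwise apply Theorem 7 with $\delta=E_0-E(R,\varepsilon)$ and $q=\lceil\kappa^{-2}\rceil s$. With constant stepsize, each iteration uses one query.

(ii) Choose $t\in(E_0,R]$ with $h(t)<\varepsilon$. Apply Theorem 13 with $\delta=t-E_0$, $s=\lfloor\sqrt n\rfloor$, and $p=Ks$. For polynomial $Q$, the right side of (17) tends to $0$ as $n\to\infty$. The last assertion of the theorem follows from Lemma 5. $\square$

*Remark 15.* When $\mu>0$ and $\varepsilon=0$, the obstruction is purely computational. At order $p\ge2s$, minimize the residual over a $\delta$-net of the $s$-sparse vectors within distance $R$ of $x^0$. This gives error at most $U\delta/\mu$ with at most $\binom ns(1+2R/\delta)^s$ queries. So the exponent $s\log(en/s)$ in Theorem 13 has the correct order.

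## 4. Lipschitz Jacobians

In this section $\omega(t)=\mathcal Jt$. Replacing $\Phi(x)$ by $(\mathcal J/\ell^2)\Phi(\ell x/\mathcal J)$, we assume that $\ell=\mathcal J=1$. Distances are then measured in units of $\ell/\mathcal J$, noise in units of $\ell^2/\mathcal J$, and $\mu$ and $U$ in units of $\ell$. Put

$$h_0(t)=\begin{cases}\sin t,&0\le t\le\pi/2,\\1-\frac12(t-\pi/2)^2,&t\ge\pi/2,\end{cases}\qquad R_0=\frac\pi2+\sqrt2.$$

**Theorem 16.** *For all $U>1$ and $0\le\mu\le1$, we have $h\ge h_0$. If $U\ge\sqrt3$ and $\mu\le\sin(\pi/8)$, then $h=h_0$ on $[0,R_0]$ and $h<0$ on $(R_0,\infty)$. In that range of constants, (4) holds, and $E^-=E$ except when $\varepsilon<1$ and $R=\pi/2+\sqrt{2(1-\varepsilon)}$.*

*Proof.* Let $v$ be the velocity of an admissible curve and put $w=v(0)/\|v(0)\|$. Since $v$ is $1$-Lipschitz and $\|v\|\ge1$, the curve $v/\|v\|$ moves on the unit sphere with speed at most $1$. Hence $\langle w,v(z)\rangle\ge\cos z$ for $0\le z\le\pi/2$. The Lipschitz bound then gives $\langle w,v(z)\rangle\ge\pi/2-z$ for $z\ge\pi/2$. Integration yields $h\ge h_0$.

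For the converse, take the plane curve with velocity

$$v(z)=\begin{cases}(1,0),&z\le0,\\(\cos z,\sin z),&0\le z\le\pi/2,\\(\pi/2-z,\,1),&\pi/2\le z\le R_0,\\(-\sqrt2,\,1),&z\ge R_0.\end{cases}$$

This velocity is $1$-Lipschitz, and $1\le\|v\|\le\sqrt3$. Since $\cot(\pi/8)=1+\sqrt2$, its inner product with the unit vector $(\sin\frac\pi8,\cos\frac\pi8)$ is always at least $\sin\frac\pi8$. The chord bound follows by integration, so the curve is admissible. It has $H_t=h_0(t)$ for $t\le R_0$ and $H_t<0$ for $t>R_0$.

For $\varepsilon<1$, the solutions of $h_0(t)=\varepsilon$ are $\arcsin\varepsilon$ and $\pi/2+\sqrt{2(1-\varepsilon)}$. Also $h_0<1$ except at $\pi/2$. The statements about $E$ and $E^-$ follow. $\square$

In particular, the guarantee in the first line of (4) holds for every condition number $U$, under the parameter choices of Theorem 7.

We next treat noiseless recovery for all $\mu$ and $U$. Put $\nu=\sqrt{U^2-1}$, and let $\zeta=1.1996\ldots$ be the positive root of $\zeta\tanh\zeta=1$. For a bounded interval $I$, write $\bar v_I$ for the mean of $v$ on $I$ and $\operatorname{Var}_I$ for variance under the uniform distribution on $I$. The chord bound in (7) says that $\|\bar v_I\|\ge\mu$ for every $I$.

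**Lemma 17.** *(i) The maximum of $\operatorname{Var}_I(\log|z|)$ over all intervals is $\zeta^2$. It is attained at $I_0=[-e^{-2\zeta},1]$.*

*(ii) For all $U>1$ and $0\le\mu\le1$, we have $h(t)<0$ for some $t\le e^4\,\nu\exp(\pi\zeta/(2\nu))$.*

*Proof.* (i) By scaling and reflection, it suffices to consider $[0,1]$, $[e^{-y},1]$, and $[-e^{-2y},1]$. On $[0,1]$, the variable $-\log z$ is exponential with variance $1$. On $[e^{-y},1]$, it has the law of an exponential variable reduced modulo $y$. The remainder and the integer quotient are independent, so the variance is at most $1$.

On $[-e^{-2y},1]$, conditioning on the sign of $z$ gives variance $1+(y/\cosh y)^2$. This is largest at $y=\zeta$, where it equals $\zeta^2$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, and take

$$v(z)=Ue^{i\psi(z)},\qquad\psi(z)=a\log\max\{1,|z|/\nu\},\qquad a=\frac{\nu}{U\zeta}<1.$$

The Lipschitz constant of $v$ is $1/\zeta<1$. Truncation does not increase variance, so (i) and $\cos y\ge1-y^2/2$ give

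$$|\bar v_I|^2=\frac{U^2}{|I|^2}\iint_{I\times I}\cos\big(\psi(z)-\psi(z')\big)\,dz\,dz'\ge U^2(1-a^2\zeta^2)=1.$$

Hence $v$ is the velocity of an admissible curve. Define $T>1$ by $a\log T=\pi/2+2\arctan a$. Then

$$\int_0^{\nu T}\cos\psi(z)\,dz=\nu\Big(1+\operatorname{Re}\frac{T^{1+ia}-1}{1+ia}\Big)=\frac{\nu a(a-T)}{1+a^2}<0.$$

Thus $h(\nu T)<0$. Since $U\le1+\nu$, we have $\log T\le\pi\zeta/(2\nu)+\pi\zeta/2+2<\pi\zeta/(2\nu)+4$. $\square$

**Theorem 18.** *Let $U>1$, $0\le\mu\le1$, and $\varepsilon=0$.*

*(i) There is a finite $R^*\ge R_0$ such that $h>0$ on $(0,R^*)$ and $h<0$ on $(R^*,\infty)$. If $R<R^*$, ANIHT converges linearly to $x^*$ under the choices of cap, sparsity level, and order in Theorem 7. If $R>R^*$, no error smaller than $R$ is efficiently attainable.*

*(ii) If $\mu=1$ and $0<\nu\le1$, then for absolute constants $C_1,C_2>0$,*

$$C_1\,\nu\exp\Big(\frac{\pi\zeta}{2\nu}\Big)\le R^*\le C_2\,\nu\exp\Big(\frac{\pi\zeta}{2\nu}\Big). \tag{18}$$

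*Proof.* (i) Let

$$\tilde h(t)=\inf_{\gamma\text{ admissible}}\frac{\langle\gamma'(0),\gamma(t)-\gamma(0)\rangle}{t}.$$

Since $1\le\|\gamma'(0)\|\le U$, the functions $\tilde h$ and $h$ have the same sign. After rescaling time, $\tilde h(t)$ is the infimum of $\langle v(0),\bar v_{[0,1]}\rangle$ over all $t$-Lipschitz $v$ with $1\le\|v\|\le U$ and $\|\bar v_I\|\ge\mu$ for every $I$.

If $v_0$ and $v_1$ are feasible for $t_0$ and $t_1$, then $(\sqrt{1-a}\,v_0,\sqrt a\,v_1)$ is feasible for $t^2=(1-a)t_0^2+at_1^2$. Its objective value is the corresponding convex combination. So $\tilde h$ is a convex, nonincreasing function of $t^2$. It is positive for $t<R_0$ by Theorem 16 and negative somewhere by Lemma 17. It therefore has exactly one zero $R^*$. Theorems 7 and 14 give the remaining assertions.

(ii) The upper bound is Lemma 17(ii). Since $R^*\ge R_0$, it suffices to prove the lower bound for $\nu$ below an absolute constant. Below, $C,C',C''$ are absolute constants.

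Let $v$ be the velocity of an admissible curve. On every interval $I$, the mean of $\|v-\bar v_I\|^2$ is at most $U^2-1=\nu^2$. Hence, for every $t>0$ and every $\psi\in L^2(I)$ with integral zero,

$$\Big\|\int_Iv(tz)\psi(z)\,dz\Big\|\le\nu\,|I|^{1/2}\|\psi\|_{L^2}. \tag{19}$$

Let $L_0$ be the mean of $\log|z|$ on $I_0$, and put

$$\psi_0(z)=\frac{\log|z|-L_0}{|I_0|}\,\mathbf 1_{I_0}(z),\qquad\psi_1(z)=\frac{\psi_0(z)+\psi_0(-z)}{2\zeta^2},\qquad w(z)=-\frac1z\int_0^z\psi_1(y)\,dy.$$

The function $\psi_1$ is even and has integral zero, and $\int\psi_1(z)\log|z|\,dz=1$ by Lemma 17(i). Consequently $w$ is supported in $[-1,1]$, where $|w(z)|\le C(1+|\log|z||)$. Since $(zw)'=-\psi_1$, integration by parts gives $\int w=1$.

Consider the averaged velocity $M(t)=\int v(tz)w(z)\,dz$. Differentiating and integrating by parts gives

$$tM'(t)=\int v(tz)\psi_1(z)\,dz.$$

We have $|I_0|^{1/2}\|\psi_0\|_{L^2}=\zeta$. Apply (19) to $\psi_0$ and its reflection, and then to $w-\mathbf 1_{[0,1]}$ on $[-1,1]$. This yields

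$$\|M'(t)\|\le\frac{\nu}{\zeta t},\qquad\|M(t)-\bar v_{[0,t]}\|\le C\nu.$$

In particular, $\|M(t)\|\ge1-C\nu$. The Lipschitz bound also gives $\|\bar v_{[0,\nu]}-v(0)\|\le\nu$. The angular speed of $M$ is at most $\|M'\|/\|M\|$. So for $t\ge\nu$, the angle between $v(0)$ and $\bar v_{[0,t]}$ is at most

$$C'\nu+\frac{\nu}{\zeta(1-C\nu)}\log\frac t\nu.$$

Take $t=\nu\exp(\pi\zeta/(2\nu)-C'')$ with $C''$ large enough. For small $\nu$ we have $t\ge\nu$, and the angle is at most $\pi/2-\nu$. Since this holds for every admissible curve, $h(t)\ge t\sin\nu>0$. Hence $R^*>t$. $\square$

## 5. Conclusion

Under restricted isometry and a modulus of continuity for the Jacobian, the worst-case limit of query-efficient NCS reduces to an extremal problem for curves. Outside boundary cases, ANIHT with a small cap and an enlarged sparsity level attains this limit up to any fixed tolerance. Higher-order methods may converge faster, but with polynomially many queries they cannot enlarge the guaranteed recovery region or lower the guaranteed error.

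The lower bound concerns algorithms that access $\Phi$ through queries, and it does not apply to every individual model. A particular model, such as phase retrieval, may have further structure that helps. Our enlargement factor $q/s$ also grows as the threshold is approached. It remains open to find the optimal radius for a fixed ratio $q/s$, and a closed form for $h$ outside the range of Theorem 16.
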